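# Nested mingling inequalities: facets for the mixed-integer knapsack set that use bounds at every step

Claude

*Autonomous unpublished manuscript*

**Abstract** The *n*-step mingling inequalities of Atamtürk and Kianfar (Math Program 132:79–98, 2012) use the upper bounds of the variables with large coefficients only. Their facet theorem requires, for each further rounding step, a single variable with a sufficiently large upper bound, and it does not apply to mixed 0–1 sets. We replace each such variable by a pool of variables with possibly different coefficients and arbitrary individual bounds. For a positive right-hand side and pools satisfying a nesting condition, which extends the *n*-step MIR conditions, we obtain a valid inequality that is computable in polynomial time. We give a necessary and sufficient condition for its restriction to the pools to be facet-defining. Under this condition the whole inequality defines a facet, provided that the positive coefficients outside the pools do not exceed an explicit threshold. If there are no such coefficients, the negative coefficients are unrestricted. The result contains the facet theorem for *n*-step mingling. It also gives facets of mixed 0–1 sets that are not *n*-step mingling inequalities for any parameters or complementation. Finally, we show that if the restriction on negative coefficients is dropped from the earlier theorem, then deciding whether an *n*-step mingling inequality defines a facet is NP-hard.

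**Keywords** Mixed integer rounding · Mingling · Knapsack set · Sequence independent lifting · Facet

**Mathematics Subject Classification** 90C11 · 90C57

## 1 Introduction

Mixed-integer rounding (MIR) [15] derives a cut from one constraint using only the integrality and nonnegativity of its variables. So do the 2-step MIR of Dash and Günlük [9] and the *n*-step MIR of Kianfar and Fathi [12]. Upper bounds, in contrast, are essential to the lifted cover and pack inequalities of Marchand and Wolsey [14] and Atamtürk [2, 4], and to the mingling procedure of Atamtürk and Günlük [5]. Atamtürk and Kianfar [6] join these two lines of work in the *n-step mingling inequalities* and give conditions under which they define facets for the mixed-integer knapsack set.

Bansal and Kianfar [8] extend *n*-step mingling to continuous multi-mixing sets, and also treat parameters that violate the *n*-step MIR conditions. Li et al. [13] lift inequalities with one bounded integer variable for a class of nonlinear sets. For the knapsack set, their inequalities are equivalent to MIR and to those of [2, 4]. Agra and Constantino [1] lift inequalities with two integer variables. For divisible coefficients, complete descriptions of integer knapsack sets are given by Pochet and Wolsey [17] without upper bounds and by Pochet and Weismantel [16] with them. Kianfar [11] relates the inequalities of [17] to *n*-step MIR. To our knowledge, [6] remains the most general facet result for multi-step rounding on a single bounded knapsack constraint without divisibility.

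That result has two limitations, both because bounds enter only the first step. Each later step must be carried out by a single variable with a large enough bound. One of these bounds is always at least two, so mixed 0–1 sets are excluded. Moreover, this bound must grow with the magnitude of the most negative coefficient.

In this paper we mingle at every step. A step is carried out by a *pool* of variables, which are used in order of decreasing coefficient up to their bounds. We assume that the right-hand side is positive and that the pools are *nested*, a condition that for pools of one variable amounts to the parameter conditions of [6] and enough capacity for each step. The resulting *nested mingling inequality* is valid (Theorem 1). Its restriction to the pools defines a facet if and only if one numerical inequality holds for each step. In that case the whole inequality defines a facet whenever the unpooled positive coefficients are at most an explicit threshold (Theorem 2). No individual variable needs a bound greater than one, and if all positive coefficients are pooled, nothing is required of the negative ones. This contains the facet theorem of [6] (Corollary 1) and gives facets outside the entire *n*-step mingling family (Proposition 1).

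Our proofs follow the approach of sequence independent lifting [3, 10, 19]. Treating the two signs separately and passing to a periodic function are ideas used for one integer variable in [2, 13]. The product form of the coefficients comes from [12, 17], and the facet condition resembles the classical one for extended covers [7, 18]. The new ingredient is a decomposition of the exact lifting function into one simple sequence per pool.

Section 2 recalls *n*-step mingling. Section 3 defines the nested mingling inequality and proves its validity, and Sect. 4 contains the facet results. Section 5 shows two limits to further extension. Symmetric, cover and pack forms are given in Sect. 6, and Sect. 7 concludes.

## 2 *n*-step mingling: a brief review

We study the set

$$K_\ge:=\Big\{(x,s)\in\mathbb Z_+^N\times\mathbb R_+:\ \sum_{i\in I}a_ix_i+\sum_{j\in J}a_jx_j+s\ge b,\ x\le u\Big\},$$

where $N=I\cup J$, the coefficients are positive on $I$ and negative on $J$, and each $u_i$ is a positive integer or $\infty$. Its convex hull is full-dimensional. Unless stated otherwise, $b>0$. We regard a variable $i\in I$ as a supply of $u_i$ *units* of *size* $a_i$, and write $t^+:=\max\{t,0\}$.

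Let $m=n-1\ge1$ and $\alpha_1,\dots,\alpha_m>0$. Put $b^{(0)}=b$ and

$$b^{(k)}=b^{(k-1)}\bmod\alpha_k,\qquad c_k=\lceil b^{(k-1)}/\alpha_k\rceil,\qquad \pi_k=b^{(m)}c_{k+1}\cdots c_m .$$

The $m$-step MIR function is $\mu=\mu_1$, where $\mu_{m+1}(t)=t$ and

$$\mu_k(t)=\pi_k\lfloor t/\alpha_k\rfloor+\min\{\pi_k,\ \mu_{k+1}(t\bmod\alpha_k)\}.$$

Suppose that $\alpha_{k-1}\ge c_k\alpha_k$ for $k=2,\dots,m$. Then $\mu(b)=\pi_0$ and $\mu(\alpha_k)=\pi_k$.

Choose $I^+\subseteq\{i\in I:a_i\ge c_1\alpha_1\}$. For $j\in J$, add units of $I^+$ to $a_j$, largest first, until the sum is nonnegative or the units run out. Let $h_j$ be the number of units added, and let $\delta_j$ be the minimum of $b$ and the resulting sum. The *n-step mingling inequality*

$$\sum_{i\in I^+}\mu(b)x_i+\sum_{i\in I\setminus I^+}\mu(a_i)x_i+\sum_{j\in J}\big(\mu(\delta_j)-h_j\mu(b)\big)x_j+s\ge\mu(b)\tag{1}$$

is valid for $K_\ge$ [6, Theorem 1]. Put $\delta:=\min(\{0\}\cup\{\delta_j:j\in J\})$.

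**Theorem A** [6, Theorem 2] *Inequality (1) defines a facet of* $\operatorname{conv}(K_\ge)$ *if*

(i) $b^{(m)}>0$ *and* $\alpha_k=a_{i_k}$ *for distinct* $i_1,\dots,i_m\in I\setminus I^+$;

(ii) $I^+=\{i\in I:a_i\ge c_1\alpha_1\}$ *and* $\alpha_{k-1}\ge c_k\alpha_k$ *for* $k=2,\dots,m$;

(iii) $u_{i_1}\ge c_1-\lceil\delta/\alpha_1\rceil$ *and* $u_{i_k}\ge c_k$ *for* $k=2,\dots,m$.

Since $i_1\notin I^+$, these conditions force $c_1\ge2$ and hence $u_{i_1}\ge2$.

A nonpositive right-hand side is handled by symmetry [5, 6]. The map $(x,s)\mapsto(x,ax+s-b)$ is an affine bijection from $K_\ge$ to the set with data $(-a,-b)$. An inequality $\pi x+s\ge\pi_0$ for the latter set corresponds to

$$(a+\pi)x+s\ge b+\pi_0\tag{2}$$

for $K_\ge$. Applying this to (1) gives the *symmetric n-step mingling inequality*.

## 3 Nested mingling inequalities

### 3.1 Construction

Fix $m\ge1$ and disjoint *pools* $L_0,\dots,L_m\subseteq I$, where $L_0$ may be empty. Let $L$ be their union and $R:=I\setminus L$. The units of $L_k$ have *level* $k$, and their number is $n_k\le\infty$. Denote the $h$th largest of them by $(k,h)$, with ties broken in a fixed way, and its size by $e_{k,h}$. Put $A_k(h):=e_{k,1}+\dots+e_{k,h}$. Starting from $b_0:=b$, define for $k=1,\dots,m$

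$$c_k:=\min\{h\le n_k:A_k(h)\ge b_{k-1}\},\quad b_k:=b_{k-1}-A_k(c_k-1),\quad \tau_k:=e_{k,1}+A_k(c_k-1).$$

Let $r:=b_m$. To represent the continuous variable, we add a level $m+1$ with infinitely many *auxiliary* units of size $r$. Set $c_0=c_{m+1}:=1$ and $\tau_{m+1}:=r$.

The pools are *nested* if $c_1,\dots,c_m$ exist and

$$a_i\ge\tau_{k+1}\qquad\text{for } i\in L_k,\ k=0,\dots,m.\tag{3}$$

We assume this from now on. It gives

$$0<b_k\le A_{k+1}(c_{k+1})\le\tau_{k+1}\le a_i\qquad\text{for } i\in L_k.\tag{4}$$

If $L_k$ is a single variable with coefficient $\alpha_k$, then $\tau_k=c_k\alpha_k$, so (3) extends the conditions of Sect. 2.

A unit of level $k$ has *weight* $w_k:=c_{k+1}\cdots c_m$, with $w_m=w_{m+1}=1$. Put $P:=w_0$. We will lift the *seed inequality*

$$\sum_{k=0}^m rw_k\sum_{i\in L_k}x_i+s\ge rP\tag{5}$$

from the set $K_L$ obtained by deleting the integer variables outside $L$.

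A *selection* is a finite set of units, and its size and weight are the totals over its units. We identify it with the point $(x,s)$ in which $x_i$ counts its units of variable $i$ and $s$ is the size of its auxiliary units. The left-hand side of (5) at this point is $r$ times the weight.

*The greedy selection.* An integer $0\le p<P$ has unique digits $0\le p_k<c_k$ with $p=\sum_{k=1}^m p_kw_k$. Define

$$G(p):=\sum_{k=1}^m A_k(p_k).$$

List the units $(k,h)$ lexicographically, and let each occupy as many consecutive positions $1,2,\dots$ as its weight. With $T_k:=\sum_{l\le k}n_lw_l$ and $T_{-1}:=0$, unit $(k,h)$ ends at position $T_{k-1}+hw_k$. It is never reached if $T_{k-1}=\infty$.

For an integer $p\ge0$, let the longest initial segment of the list with weight at most $p$ have weight $T$ and size $S$. Define

$$W(p):=S+G(p-T).$$

If the next unit in the list has level $k$, then $p-T<w_k$, so $G(p-T)$ involves only levels greater than $k$. Hence $W(p)$ is the size of a selection of weight $p$, which we call *greedy*. For $p<P$ we have $W(p)=G(p)$. In particular,

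$$W(P-w_k)=b-b_k\quad(0\le k\le m),\qquad W(P-1)=b-r.\tag{6}$$

For $0\le k\le m$ and $e\ge\tau_{k+1}$, we also define a periodic counterpart of $W$:

$$W_{k,e}(p):=e\lfloor p/w_k\rfloor+G(p\bmod w_k),\qquad p\in\mathbb Z.$$

*The period.* Let $D:=b-\min(\{0\}\cup\{a_j:j\in J\})$. Call a unit $(k,h)$ *spare* if $h\ge c_k$, and *passed* if it ends at a finite position $p$ with $W(p)<D$. All sizes are at least $r$, so finitely many units are passed. Define $(\kappa,e,\nu)$ as follows.

- If no spare unit of level at least 1 is passed, then $(\kappa,e,\nu):=(0,\tau_1,1)$.
- If an auxiliary unit is passed, then $(\kappa,e,\nu):=(m,r,1)$.
- Otherwise, $\kappa$ and $e$ are the level and size of the last passed spare unit, and $\nu:=1+|\{h<c_\kappa:e_{\kappa,h}=e\}|$.

Write $W^\circ:=W_{\kappa,e}$.

*The inequality.* Define

$$z_q:=W(P-1)-W(P-1-q)\ \ (q<P),\qquad z^\circ_q:=W^\circ(P-1)-W^\circ(P-1-q)\ \ (q\in\mathbb Z),$$

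and $z_P:=\infty$. By Lemma 1 below, consecutive terms of either sequence differ by at least $r$. Therefore

$$\begin{aligned}\Phi(t)&:=rq+\min\{r,t-z_q\}&&\text{for } z_q\le t<z_{q+1},\\ \Psi(t)&:=rq+\min\{r,t-z^\circ_q\}&&\text{for } z^\circ_q\le t<z^\circ_{q+1}\end{aligned}$$

are continuous functions on $\mathbb R$. The *nested mingling inequality* is

$$\sum_{k=0}^m rw_k\sum_{i\in L_k}x_i+\sum_{i\in R}\Psi(a_i)x_i+\sum_{j\in J}\Phi(a_j)x_j+s\ge rP.\tag{7}$$

*Remark 1* For rational data, (7) is computable in polynomial time. The quantities $c_k$, $W(p)$ and $(\kappa,e,\nu)$ are found by treating the units of each variable together. The index $q$ in $\Phi(t)$ or $\Psi(t)$ satisfies $|q|\le|t|/r+1$ and is found by binary search.

### 3.2 Validity

We first split the increments of $W$ into one sequence per pool. For $0\le k\le m$, put $\gamma_{k,h}:=e_{k,h}-\tau_{k+1}$ if $h\le n_k$, and $\gamma_{k,h}:=0$ otherwise. By (3), these numbers are nonnegative and nonincreasing in $h$. For $1\le k\le m$ and $p\in\mathbb Z$, let

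$$\bar d^k_p:=\begin{cases}\gamma_{k,\max\{1,h\}}&\text{if } w_k\mid p,\text{ where } h=(p/w_k)\bmod c_k,\\0&\text{otherwise.}\end{cases}$$

For $0\le k\le m$ and $p\ge1$, let

$$d^k_p:=\begin{cases}\bar d^k_p&\text{if } p\le T_{k-1},\\ \gamma_{k,h}&\text{if } p=T_{k-1}+hw_k\text{ for an integer } h\ge1,\\ 0&\text{otherwise.}\end{cases}$$

For $k\ge1$, the first spare unit of level $k$ ends at position $T_{k-1}+w_{k-1}\ge P$. A finite $T_{k-1}$ is a multiple of $w_{k-1}$, so

$$d^k_p=\bar d^k_p\qquad\text{for } 1\le k\le m,\ \ 1\le p<T_{k-1}+w_{k-1}.\tag{8}$$

**Lemma 1** *Let* $[\,\cdot\,]$ *denote the indicator of a condition. For* $0\le k\le m$ *and* $e\ge\tau_{k+1}$,

$$W_{k,e}(p)-W_{k,e}(p-1)=r+(e-\tau_{k+1})[w_k\mid p]+\sum_{l=k+1}^m\bar d^l_p\qquad(p\in\mathbb Z).\tag{9}$$

*Moreover,*

$$W(p)-W(p-1)=r+\sum_{l=0}^m d^l_p\qquad(p\ge1).\tag{10}$$

*Proof* Since $A_l(c_l-1)=\tau_l-\tau_{l+1}-\gamma_{l,1}$, we have

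$$G(w_k-1)=\tau_{k+1}-r-\sum_{l>k}\gamma_{l,1}.$$

If $w_k\mid p$, the increment in (9) is $e-G(w_k-1)$, and $\bar d^l_p=\gamma_{l,1}$ for all $l>k$. So (9) holds in this case. Otherwise, let the last nonzero digit of $p\bmod w_k$ be $h$, at level $l>k$. The increment is

$$e_{l,h}-G(w_l-1)=r+\gamma_{l,h}+\sum_{l'>l}\gamma_{l',1}.$$

This agrees with (9), because $\bar d^{l'}_p$ equals $0$, $\gamma_{l,h}$ and $\gamma_{l',1}$ for $l'<l$, $l'=l$ and $l'>l$, respectively.

For (10), suppose that $p$ lies among the positions $T+1,\dots,T+w_k$ of a listed unit $(k,h)$ with $k\le m$. Since $w_k\mid T$, the functions $W$ and $W_{k,e_{k,h}}$ differ by a constant on $\{T,\dots,T+w_k\}$. Also, $d^l_p=0$ for $l<k$, $d^k_p=\gamma_{k,h}[w_k\mid p]$, and $d^l_p=\bar d^l_p$ for $l>k$. Thus (10) follows from (9). If $p>T_m$, both sides equal $r$. □

Taking $e=\tau_{k+1}$ in (9) shows that, for every set $B$ of $w_k$ consecutive integers,

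$$\sum_{p\in B}\Big(r+\sum_{l>k}\bar d^l_p\Big)=\tau_{k+1}.\tag{11}$$

**Lemma 2** *Every selection of weight* $p$ *has size at most* $W(p)$.

*Proof* Lay out the selected units on positions $1,\dots,p$ by increasing level, and by nonincreasing size within each level. We show that the increments of $W$ over the positions of each unit sum to at least its size. For auxiliary units this is immediate from (10).

The $h$th selected unit of level $k\le m$ has size at most $e_{k,h}$. It ends at $p'=\Theta+hw_k\le T_k$, where $\Theta\le T_{k-1}$ is a multiple of $w_{k-1}$ (and $\Theta=0$ if $k=0$). Whether or not $p'\le T_{k-1}$, we have $d^k_{p'}=\gamma_{k,h'}$ for some $h'\le h$. On the positions of this unit, $d^l=\bar d^l$ for all $l>k$. By (10) and (11), the increments sum to at least $\tau_{k+1}+\gamma_{k,h}=e_{k,h}$. □

**Lemma 3** *For integers* $q\ge0$,

(a) $W(p+q)-W(p)\le-z_{-q}$ *for all* $p\ge P-1$;

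(b) $z_q^\circ\le W^\circ(p+q)-W^\circ(p)\le-z^\circ_{-q}$ *for all* $p\in\mathbb Z$.

*Proof* Call a nonnegative sequence *front-loaded* if, for each $q$, no $q$ consecutive terms have a larger sum than the first $q$ terms. Nonincreasing sequences are front-loaded, and so are periodic repetitions of a nonincreasing block. The property is preserved by addition and by replacing a tail with zeros. It is also preserved by inserting $w-1$ zeros after every term: $q$ consecutive positions then contain at most $\lceil q/w\rceil$ original terms, and the first $q$ contain exactly that many.

For $k\ge1$, the sequence $\bar d^k_P,\bar d^k_{P+w_k},\dots$ repeats a nonincreasing block $\Gamma$, formed by the first $c_k$ terms of

$$\Gamma^+=(\gamma_{k,1},\gamma_{k,1},\gamma_{k,2},\gamma_{k,3},\dots).$$

So $(\bar d^k_p)_{p\ge P}$ is front-loaded. By (9), so are the increments of $W^\circ$ from position $P$ on. This is the upper bound in (b). For the lower bound, take a multiple $M\ge q$ of $w_\kappa$. Any $M$ consecutive increments sum to $eM/w_\kappa$, and the upper bound applied to the last $M-q$ of them gives

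$$W^\circ(p+q)-W^\circ(p)\ge eM/w_\kappa+z^\circ_{q-M}=z^\circ_q.$$

For (a), it suffices by (10) to show that $\sigma=(d^k_P,d^k_{P+w_k},\dots)$ is front-loaded for each $k$. If $T_{k-1}<P$, it is nonincreasing. If $T_{k-1}=\infty$, it repeats $\Gamma$. Otherwise it consists of finitely many copies of $\Gamma$ followed by $\Gamma^+$. Let $\beta$ be the last term of $\Gamma$. Then $\min\{\sigma,\beta\}$ is nonincreasing, while $(\sigma-\beta)^+$ consists of finitely many copies of a nonincreasing block followed by zeros. Both are front-loaded, and their sum is $\sigma$. □

**Lemma 4**

(a) *If* $p\ge1$ *and* $W(p)<D$, *then* $W^\circ(p)-W^\circ(p-1)\le W(p)-W(p-1)$. *In particular,* $z^\circ_q\le z_q$ *for* $0\le q\le P$.

(b) $\Psi(t)=\Phi(t)$ *for* $0\le t\le\nu e$.

*Proof* (a) If an auxiliary unit is passed, then $W^\circ(p)=rp$ and the claim follows from (10). Otherwise no spare unit of level greater than $\kappa$ is passed, so $p<T_{l-1}+w_{l-1}$ for $l=\kappa+1,\dots,m+1$. By (8)–(10), it remains to show that $d^\kappa_p\ge e-\tau_{\kappa+1}$ when $w_\kappa\mid p$.

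For $\kappa=0$ the right-hand side is zero. For $\kappa\ge1$, let $(\kappa,h)$ be the last passed spare unit. Since $p<T_\kappa+w_\kappa$, we have $p\le T_\kappa$. Hence $d^\kappa_p=\gamma_{\kappa,h'}$, where either $h'\le c_\kappa$ or $(\kappa,h')$ is a passed unit. In both cases $h'\le h$, as required. The last assertion follows from $W(P-1)<b\le D$.

(b) If $0\le q<P$ has digits $q_l$, then

$$z_q=\sum_{l=1}^m\big(A_l(c_l-1)-A_l(c_l-1-q_l)\big),$$

while $z^\circ_q$ is $e\lfloor q/w_\kappa\rfloor$ plus the terms of this sum with $l>\kappa$. Let $q<\nu w_\kappa$. The digits at levels less than $\kappa$ vanish. If $\kappa\ge1$, then $q_\kappa\le\nu-1$, so the term of level $\kappa$ is $eq_\kappa$ by the definition of $\nu$. Thus $z_q=z^\circ_q$ for $0\le q<\nu w_\kappa$. Finally, $\nu e=z^\circ_{\nu w_\kappa}\le z_{\nu w_\kappa}$. So the functions agree on $[0,\nu e)$, and at $\nu e$ by continuity. □

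**Theorem 1** *If* $b>0$ *and the pools are nested, then the nested mingling inequality (7) is valid for* $K_\ge$.

*Proof* Put $y_q:=z_q$ for $q\le0$ and $y_q:=z^\circ_q$ for $q\ge0$. By Lemma 3,

$$y_q+y_{q'}\le y_{q+q'}\tag{12}$$

whenever $q$ and $q'$ are both nonnegative or both nonpositive.

Call an integer $q'$ *admissible* if $q'\ge0$ or $W(P-1-q')<D$. We claim that (12) also holds for $q\ge0$ and admissible $q'<0$. If $q+q'\le0$, then Lemmas 4(a) and 3(b) give

$$y_{q+q'}-y_{q'}=W(P-1-q')-W(P-1-q'-q)\ge W^\circ(P-1-q')-W^\circ(P-1-q'-q)\ge y_q.$$

If $q+q'>0$, the same lemmas give $z^\circ_q-z^\circ_{q+q'}\le-z^\circ_{q'}\le-z_{q'}$. This proves the claim.

The sum of two admissible integers of opposite signs is admissible. In any finite family of admissible integers, we may therefore merge pairs of opposite signs until only one sign remains, and then merge the rest. By (12), the sum of the $y$-values never decreases in this process.

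For $j\in J$, let $q_j$ be the least $q$ with $a_j<z_q+r$. Then $q_j\le0$. By (6), $W(P-1-q_j)<b-a_j\le D$, so $q_j$ is admissible. For $i\in R$, let $q_i\ge0$ be the least $q$ with $a_i<z^\circ_q+r$. The coefficient of each $i\in R\cup J$ in (7) is then $rq_i+(a_i-y_{q_i})^+$.

Given $(x,s)\in K_\ge$, set

$$p:=\sum_{k=0}^m w_k\sum_{i\in L_k}x_i,\qquad Q:=\sum_{i\in R\cup J}q_ix_i,\qquad \hat s:=s+\sum_{i\in R\cup J}(a_i-y_{q_i})^+x_i\ge0.$$

The left-hand side of (7) is $r(p+Q)+\hat s$, so we may assume $p+Q\le P-1$. By the merging argument and Lemma 4(a),

$$\sum_{i\in R\cup J}y_{q_i}x_i\le y_Q\le z_Q.$$

The knapsack constraint and Lemma 2 now give $W(p)+z_Q+\hat s\ge b$. Using (6) and (10), we obtain

$$\hat s\ge r+W(P-1-Q)-W(p)\ge r(P-Q-p),$$

which is (7). □

## 4 Nested mingling facets for mixed-integer knapsack sets

For $k=1,\dots,m$, define

$$e'_k:=\begin{cases}e_{k,c_k+1}&\text{if } n_k>c_k,\\ A_{k+1}(c_{k+1})&\text{if } n_k=c_k.\end{cases}$$

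By (4), $b_k\le A_{k+1}(c_{k+1})\le e_k'\le e_{k,c_k}$. The *exchange condition* is

$$e_{k,1}+b_k\le e_{k,c_k}+e'_k\qquad\text{for } k=1,\dots,m.\tag{13}$$

It holds automatically at a level whose $c_k$ largest units have equal size, and in particular for a pool of one variable.

**Theorem 2** *Let* $b>0$ *and let the pools be nested.*

(a) *The seed inequality (5) defines a facet of* $\operatorname{conv}(K_L)$ *if and only if (13) holds.*

(b) *If (13) holds and* $a_i\le\nu e$ *for all* $i\in R$, *then (7) defines a facet of* $\operatorname{conv}(K_\ge)$. *It then dominates every valid inequality that agrees with (5) in the right-hand side and in the coefficients of* $s$ *and* $x_i$, $i\in L$.

*In particular, if (13) holds and* $R=\emptyset$, *then (7) defines a facet for arbitrary negative coefficients.*

*Proof* (a) At a point of $K_L$ satisfying (5) with equality, $s$ is a multiple of $r$. These points are therefore exactly the selections of weight $P$ and size at least $b$. Call them *tight*.

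*Sufficiency.* Suppose that $\lambda x+\lambda_ss=\eta$ holds at all tight points. After subtracting a multiple of (5), we may assume $\lambda_s=0$, and we must show $\lambda=0$. For $0\le k\le m$, let $X_k$ consist of the units $(l,h)$ with $1\le l\le k$ and $h<c_l$. It has weight $P-w_k$ and size $b-b_k$. Adding one auxiliary unit to $X_m$ gives a tight selection, so $\lambda x=\eta$ at $X_m$.

We use downward induction on $k$. Assume that $\lambda$ vanishes on the pools of level greater than $k$. Then $\lambda x=\eta$ at $X_k$. If $i\in L_k$ has a unit outside $X_k$, adding this unit to $X_k$ gives a tight selection by (4). Hence $\lambda_i=0$.

Now let all units of $i\in L_k$ lie in $X_k$, so that $k\ge1$. Remove one of them and add unit $(k,c_k)$. Add also unit $(k,c_k+1)$ if it exists, and otherwise the $c_{k+1}$ largest units of level $k+1$. The result has weight $P$ and size at least

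$$b-b_k-e_{k,1}+e_{k,c_k}+e_k'\ge b.$$

All added units are already known to have zero coefficient, so $\lambda_i=0$.

*Necessity.* Suppose that (13) fails at level $k$, and write $c=c_k$. Since $e'_k\ge b_k$, we have $e_{k,1}>e_{k,c}$. So the variable $i$ supplying unit $(k,1)$ has a finite bound. Take a tight selection. Its units of level less than $k$ have weight $P-gw_{k-1}$ for an integer $g\ge0$. We claim that $x_i=u_ig$. This is clear for $g=0$, so let $g\ge1$.

By Lemma 2, (6), (8), (10) and (11), the units of level less than $k$ have total size at most

$$W(P-gw_{k-1})\le b-b_{k-1}-(g-1)\tau_k.$$

The size $S$ of the remaining units therefore satisfies

$$S\ge b_{k-1}+(g-1)\tau_k\ge A_k(c-1)+b_k+(g-1)\big(e_{k,1}+(c-1)e'_k\big).\tag{14}$$

Order these units by level. Since the weights divide one another, they split into $gc$ pieces of weight $w_k$. Each piece is a unit of level $k$ or a group of units of greater levels. A group has size at most $A_{k+1}(c_{k+1})\le e'_k$. This is trivial for $k=m$, and otherwise it is Lemma 2 for the nested pools $\emptyset,L_{k+1},\dots,L_m$ with right-hand side $b_k$. Consequently,

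$$S\le A_k(c)+(g-1)c\,e'_k.$$

With (14), this gives $e_{k,c}-b_k\ge(g-1)(e_{k,1}-e_k')$. As (13) fails, $g=1$. If $x_i<u_i$, a unit of size $e_{k,1}$ is missing, and

$$S\le A_k(c)-e_{k,1}+e_k'<A_k(c-1)+b_k,$$

contrary to (14). This proves the claim.

Since $g$ is an affine function of the variables of level less than $k$, all tight points satisfy a nontrivial equation that does not involve $s$. Thus (5) does not define a facet.

(b) We first show that for every $t\in\mathbb R$ there are values of the pool variables, within their bounds, and $s\ge0$ such that

$$\sum_{i\in L}a_ix_i+s\ge b-t,\qquad \sum_{k=0}^m rw_k\sum_{i\in L_k}x_i+s=rP-\Phi(t).\tag{15}$$

Let $z_q\le t<z_{q+1}$. The greedy selection of weight $P-1-q$ has size $b-r-z_q$. Increasing its $s$ by $(r+z_q-t)^+$ gives (15).

By Lemma 4(b), each $i\in R\cup J$ has coefficient $\Phi(a_i)$ in (7). Apply (15) with $t=a_i$, set $x_i=1$, and set the other integer variables outside $L$ to zero. This point lies in $K_\ge$ and satisfies (7) with equality. These points, together with $|L|+1$ affinely independent tight points from (a), form $|N|+1$ affinely independent points on the face. The same points show that any valid inequality extending (5) has coefficient at least $\Phi(a_i)$ on $x_i$. □

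*Remark 2* The facet conclusion in (b) persists if each $i\in R$ with $a_i>\nu e$ satisfies $\Psi(a_i)+\Phi(a_j)=\Phi(a_i+a_j)$ for some $j\in J$. For such $i$, use (15) with $t=a_i+a_j$ and set $x_i=x_j=1$.

We now specialize to pools of one variable. Let $U_k$ denote the total size of the units of levels $0,\dots,k$.

**Corollary 1** *Assume conditions (i) and (ii) of Theorem A, and* $u_{i_k}\ge c_k$ *for* $k=1,\dots,m$. *Take* $L_0=I^+$ *and* $L_k=\{i_k\}$. *Suppose that for each* $k=1,\dots,m$,

$$D\le U_k+\tau_{k+1}\qquad\text{or}\qquad a_i\le\tau_{k+1}\ \text{ for all } i\in R.\tag{16}$$

*Then (7) defines a facet and dominates (1), and (1) defines a facet if and only if it equals (7). Condition (iii) implies the first alternative of (16) for every* $k$. *Hence every facet given by Theorem A is given by Theorem 2.*

*Proof* The pools are nested, $b_k=b^{(k)}$, and (13) holds. If the last passed spare unit has level $k+1\ge2$, then $D>U_k+\tau_{k+1}$ and $\nu e=\tau_{k+1}$. So (16) gives $a_i\le\nu e$ on $R$. Otherwise $\nu e=c_1\alpha_1$, and (ii) gives the same bound. Thus Theorem 2(b) applies.

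Inequality (1) is valid and extends (5), so it is dominated by (7). If the two differ, (1) is the sum of (7) and positive multiples of nonnegativity constraints, and does not define a facet.

Under (iii),

$$D\le U_0+b-\delta<U_0+b_1+\alpha_1\big(c_1-\lceil\delta/\alpha_1\rceil\big)\le U_1+\tau_2.$$

The numbers $U_k+\tau_{k+1}$ are nondecreasing in $k$, because $U_{k+1}\ge U_k+\tau_{k+1}$. □

*Example 1* We take the example of [6] and change its last coefficient from $-107$ to $-150$:

$$37x_1+33x_2+31x_3+15x_4+13x_5+6x_6-63x_7-82x_8-150x_9+s\ge25,$$

with $u_1=u_2=u_3=u_5=1$ and $u_4=u_6=2$. For $\alpha=(15,6)$, condition (iii) fails.

Choose $L_0=\{1,2,3\}$, $L_1=\{4,5\}$ and $L_2=\{6\}$. Then $c_1=c_2=2$, $r=4$, $\tau_1=30$ and $\tau_2=12$. The pools are nested, (13) holds, and $R=\emptyset$. Theorem 2 gives the facet

$$16(x_1+x_2+x_3)+8(x_4+x_5)+4x_6-27x_7-36x_8-83x_9+s\ge16.$$

The 3-step mingling inequality is the same except that $x_9$ has the weaker coefficient $-72$. □

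*Example 2* Let all integer variables be binary in

$$85x_1+28x_2+27x_3+25x_4+24x_5+8x_6+7x_7+6x_8+5x_9+16x_{10}-102x_{11}+s\ge73.$$

Choose $L_0=\{1\}$, $L_1=\{2,\dots,5\}$ and $L_2=\{6,\dots,9\}$. Then $c_1=c_2=3$, $b_1=18$, $r=3$, $\tau_1=83$ and $\tau_2=23$, so the pools are nested. Condition (13) reads $28+18\le25+24$ and $8+3\le6+5$.

Here $D=175$, the last passed spare unit is $(1,3)$, and $\nu e=25\ge a_{10}$. From $z_2=15$ and $z_{-11}=-103$ we get the facet

$$27x_1+9(x_2+\dots+x_5)+3(x_6+\dots+x_9)+7x_{10}-32x_{11}+s\ge27.\qquad\square$$

Theorem A does not apply to Example 2. The next result shows that no choice of parameters in (1) produces this facet.

**Proposition 1** *Let the pools be nested, with* $m\ge2$ *and all pool variables binary. Suppose that* $L_0\ne\emptyset$ *and that, for* $k=1,2$,

$$c_k\ge3,\qquad e_{k,1}>e_{k,c_k-1},\qquad e_{k-1,c_{k-1}}>\tau_k.$$

*Then (7) is not an n-step mingling or symmetric n-step mingling inequality for any* $n$, $\alpha$ *and* $I^+$, *even after complementing variables.*

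*Proof* Let $k\in\{1,2\}$, and let $i$ supply unit $(k,1)$. We show that (7) becomes invalid if either bound on $x_i$ is dropped. Start from the selection $X_m$ in the proof of Theorem 2, which has weight $P-1$ and size $b-r$.

- Without the upper bound, replace unit $(k,c_k-1)$ by a second unit of $i$.
- Without the lower bound, remove all units of level $k$, set $x_i=-1$, and add unit $(k-1,c_{k-1})$.

Each change preserves the weight. The size increases by $e_{k,1}-e_{k,c_k-1}$ in the first case and by $e_{k-1,c_{k-1}}-\tau_k$ in the second. So some $s<r$ is feasible, and (7) is violated.

Inequality (1) remains valid when the upper bounds outside $I^+$ are dropped. Hence, in any representation of (7) as in the statement, the variables supplying $(1,1)$ and $(2,1)$ both belong to $I^+$. For (1), their coefficients would then have equal absolute values, whereas $rw_1>rw_2$. For the symmetric form (2), their coefficients would differ from their knapsack coefficients by equal absolute amounts. But every unit of level 2 has size at least $\tau_3\ge rw_2$ by (11), so

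$$e_{1,1}-rw_1>\tau_2-c_2rw_2\ge e_{2,1}-rw_2\ge0.\qquad\square$$

Such facets exist for every $m\ge2$. Start with $b_m=\tau_{m+1}=1$. For $k=m,\dots,1$, put $M=\tau_{k+1}+2$, let $L_k$ consist of four binary variables with coefficients $M+3,M+2,M+1,M$, and set $b_{k-1}=2M+5+b_k$. Then $c_k=3$, $\tau_k=3M+8$, and (13) holds. Finally, take $b=b_0$, one binary variable with coefficient $\tau_1+1$ as $L_0$, $R=\emptyset$, and any negative coefficients.

## 5 Limits of the facet conditions

Theorem 2(b) still links the unpooled positive coefficients to the negative ones, through the threshold $\nu e$. We first show that simultaneous exact lifting can fail immediately beyond this threshold.

**Proposition 2** *Let the pools be nested with strict inequalities in (3). Let* $(k,h)$, $k\ge1$, *be a spare unit ending at a finite position* $T$. *Take* $J=\{j\}$ *with* $a_j=b-W(T)-\varepsilon$, *and* $R=\{i\}$ *with* $a_i=\nu e+\varepsilon$. *For all sufficiently small* $\varepsilon>0$, *the extension of (5) with coefficients* $\Phi(a_i)$ *and* $\Phi(a_j)$ *is not valid.*

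*Proof* Since $T\ge P$, we have $a_j<0$. For $\varepsilon<r$, the last passed spare unit is $(k,h)$, and $\Phi(a_j)=r(P-T)-\varepsilon$.

We claim that $z_{\nu w_k}>\nu e$. If $\nu<c_k$, this holds because $e_{k,c_k-\nu}>e$. If $\nu=c_k$, then $\nu e=\tau_k$ and $\nu w_k=w_{k-1}$. Either $w_{k-1}=P$ and $z_P=\infty$, or the $w_{k-1}$ positions ending at $P-1$ include one with $d^{k-1}_p>0$. In the latter case the claim follows from (8), (10) and (11).

The proof of Lemma 4(b) gives $z_{\nu w_k-1}+r\le\nu e$. Hence $\Phi(a_i)=r\nu w_k$ for small $\varepsilon$.

Take the list through $(k,h)$ and delete its last $\nu$ units, all of which have size $e$. Set $x_i=x_j=1$. The knapsack constraint holds with equality, but the left-hand side of the extended inequality is $rP-\varepsilon$. □

One might instead hope for an efficient exact test of when (1) is facet-defining once the term involving $\delta$ is removed from (iii). There is none unless P = NP.

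**Proposition 3** *Deciding whether (1) defines a facet is NP-hard, even if* $n=2$, *conditions (i) and (ii) of Theorem A hold,* $u_{i_1}=c_1$ *and* $|J|=1$.

*Proof* Consider a subset sum instance with positive integers $g_1,\dots,g_t<B$ and target $B$. Put $\alpha=B+1$ and take the constraint

$$\alpha x_0+\sum_{i=1}^t(\alpha+1)g_ix_i-\alpha^2y+s\ge B\alpha-1,$$

with $x_0\in\{0,\dots,B\}$ and the other integer variables binary. For $\alpha_1=\alpha$ we have $c_1=b^{(1)}=B$ and $I^+=\emptyset$.

Let $X=x_0+\sum g_ix_i-\alpha y$ and $\sigma=s+\sum g_ix_i$. The constraint becomes $\alpha X+\sigma\ge B\alpha-1$, and (1) becomes $BX+\sigma\ge B^2$. A feasible point is therefore tight exactly when $(X,\sigma)$ is $(B,0)$ or $(B-1,B)$.

By Theorem A, (1) defines a facet of the restriction to $y=0$. So it defines a facet of the whole set if and only if some tight point has $y=1$. For $y=1$, the case $(B,0)$ requires $x_0=2B+1$, which is impossible. The case $(B-1,B)$ requires $\sum g_ix_i\le B$ and $x_0+\sum g_ix_i=2B$. This is possible exactly when some subset sums to $B$. □

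## 6 Symmetric, cover and pack forms

The transformations used in [5, 6] apply to (7) as well. If $b<0$, choose nested pools for the data $(-a,-b)$ and write (7) as $\pi x+s\ge\pi_0$. Then (2) is valid for $K_\ge$, and it defines a facet if the hypotheses of Theorem 2(b) hold for $(-a,-b)$.

Next, consider $\sum_{i\in N}a_ix_i\le b+s$ with positive coefficients and finite bounds. For $C\subseteq N$, the substitution $\bar x_i=u_i-x_i$ on $C$ gives

$$\sum_{i\in C}a_i\bar x_i-\sum_{j\notin C}a_jx_j+s\ge\sum_{i\in C}a_iu_i-b.$$

If the right-hand side is positive, $C$ is a cover, and (7) applies with nested pools in $C$. If it is negative, $C$ is a pack, and the symmetric form applies with nested pools in $N\setminus C$. These maps are affine bijections, so Theorems 1 and 2 carry over with their hypotheses imposed on the transformed data.

## 7 Concluding remarks

Nested mingling lets several bounded variables share each rounding step. It recovers the facets of Theorem A, weakens the restriction on negative coefficients, and extends the multi-step facet construction to mixed 0–1 knapsack sets.

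Some restrictions remain. We have not removed the nesting condition. The exchange condition is shown to be necessary for the seed inequality only. When an unpooled coefficient exceeds $\nu e$, inequality (7) is valid, but we prove it facet-defining only in the situation of Remark 2. How to choose pools that separate a given fractional point, and how well the resulting cuts perform in computation, are open questions.

## References

1. Agra, A., Constantino, M.: Lifting two-integer knapsack inequalities. Math. Program. **109**, 115–154 (2007)
2. Atamtürk, A.: On the facets of the mixed-integer knapsack polyhedron. Math. Program. **98**, 145–175 (2003)
3. Atamtürk, A.: Sequence independent lifting for mixed-integer programming. Oper. Res. **52**, 487–490 (2004)
4. Atamtürk, A.: Cover and pack inequalities for (mixed) integer programming. Ann. Oper. Res. **139**, 21–38 (2005)
5. Atamtürk, A., Günlük, O.: Mingling: mixed-integer rounding with bounds. Math. Program. **123**, 315–338 (2010)
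6. Atamtürk, A., Kianfar, K.: *n*-step mingling inequalities: new facets for the mixed-integer knapsack set. Math. Program. **132**, 79–98 (2012)
7. Balas, E.: Facets of the knapsack polytope. Math. Program. **8**, 146–164 (1975)
8. Bansal, M., Kianfar, K.: Facets for continuous multi-mixing set with general coefficients and bounded integer variables. Discrete Optim. **26**, 1–25 (2017)
9. Dash, S., Günlük, O.: Valid inequalities based on simple mixed-integer sets. Math. Program. **105**, 29–53 (2006)
10. Gu, Z., Nemhauser, G.L., Savelsbergh, M.W.P.: Sequence independent lifting in mixed integer programming. J. Comb. Optim. **4**, 109–129 (2000)
11. Kianfar, K.: On *n*-step MIR and partition inequalities for integer knapsack and single-node capacitated flow sets. Discrete Appl. Math. **160**, 1567–1582 (2012)
12. Kianfar, K., Fathi, Y.: Generalized mixed integer rounding inequalities: facets for infinite group polyhedra. Math. Program. **120**, 313–346 (2009)
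13. Li, K., Wang, Y.-R., Chen, W.-K., Dai, Y.-H.: On strong valid inequalities for a class of mixed-integer nonlinear sets with box constraints. arXiv:2601.18358 (2026)
14. Marchand, H., Wolsey, L.A.: The 0–1 knapsack problem with a single continuous variable. Math. Program. **85**, 15–33 (1999)
15. Nemhauser, G.L., Wolsey, L.A.: A recursive procedure to generate all cuts for 0–1 mixed integer programs. Math. Program. **46**, 379–390 (1990)
16. Pochet, Y., Weismantel, R.: The sequential knapsack polytope. SIAM J. Optim. **8**, 248–264 (1998)
17. Pochet, Y., Wolsey, L.A.: Integer knapsack and flow covers with divisible coefficients: polyhedra, optimization and separation. Discrete Appl. Math. **59**, 57–74 (1995)
18. Wolsey, L.A.: Faces for a linear inequality in 0–1 variables. Math. Program. **8**, 165–178 (1975)
19. Wolsey, L.A.: Valid inequalities and superadditivity for 0–1 integer programs. Math. Oper. Res. **2**, 66–77 (1977)
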